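\documentclass[onecolumn,prl,amsmath,amssymb]{revtex4}
\newcommand{\cW}{{\cal W}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cI}{{\cal I}}
\newcommand{\bT}{{\mathbb T}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\rd}{\mathrm d}
\newcommand{\re}{\mathrm e}
\newcommand{\ri}{\mathrm i}
\newcommand{\RE}{\mathop{\rm Re}}
\newcommand{\IM}{\mathop{\rm Im}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\square$\par\medskip}

\begin{document}
\title{An Arrhenius Law for the Localization Transition of Random Stochastic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
\noindent
We study the Markov matrix with Kramers rates on an Erd\H{o}s--R\'enyi graph of mean degree $c>1$, with independent barriers uniform on $[0,1]$. We work in the local limit, which is a weighted Poisson Galton--Watson tree. For every sufficiently large inverse temperature $\beta$ we prove that extended modes first appear on the infinite tree at a relaxation time within a constant factor of $\tau_*=\beta\,\re^{\beta/c}$, where times shorter than one step are disregarded. Between one step and a constant multiple of $\tau_*$ the spectrum is pure point, with exponentially decaying eigenvectors. Above $\tau_*$, absolutely continuous spectrum covers all relaxation times outside a set of logarithmic measure $O(\log\beta)$. The time scale that separates local rearrangements from transport thus obeys an Arrhenius law. Its activation energy is the percolation threshold of the barriers, and its prefactor is of order $\beta$.
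\end{abstract}
\maketitle

Activated hopping between the nodes of a network is used to model ageing in glasses \cite{Bou,Mor}, conduction in disordered solids \cite{AHL} and slow relaxation in many other settings \cite{AOI}. The relaxation modes of such a system can be of two kinds. Localized modes redistribute probability within a small part of the network, while extended modes carry it over long distances. K\"uhn \cite{Ku} derived cavity equations for the spectra of sparse reversible Markov matrices and proposed to use them to separate the time scales of these two kinds of motion. For Kramers rates, his numerical solutions show that localized modes take over more of the spectrum as the temperature is lowered.

Here we prove that the separation does occur in this model at low temperature, and we determine the separating time scale up to a constant factor. The result holds at every mean degree above one.

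Give each edge of an Erd\H{o}s--R\'enyi graph $G(N,c/N)$ an independent barrier $V_{xy}=V_{yx}$, uniform on $[0,1]$. Probability vectors evolve under the stochastic matrix $W$, which is similar to a symmetric matrix $\cW$:
\be
K_{xy}=\re^{-\beta V_{xy}},\qquad \Gamma_y=\sum_{x\sim y}K_{xy},\qquad
W_{xy}=\frac{K_{xy}}{\Gamma_y},\qquad \cW_{xy}=\frac{K_{xy}}{\sqrt{\Gamma_x\Gamma_y}} .
\label{model}
\ee
At an isolated vertex we set $W_{xx}=\cW_{xx}=1$. A mode with eigenvalue $\lambda$ has relaxation time $\tau(\lambda)=-1/\log|\lambda|$.

As $N\to\infty$, the neighbourhood of a uniformly chosen vertex converges to the Poisson$(c)$ Galton--Watson tree $\bT$, with root $o$ and independent barriers. From now on $\cW$ is the self-adjoint contraction (\ref{model}) on $\ell^2(\bT)$, and $\mu_x$ is its spectral measure at $x$. The spectral density computed in \cite{Ku} is $\E\mu_o$. As usual, localized and extended modes mean the pure point and the absolutely continuous spectrum of $\cW$. We write $|x|$ for the distance from $o$.

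\begin{theorem}
Let $c>1$ and $\tau_*=\beta\,\re^{\beta/c}$. There are $A$ and $\beta_0$, depending only on $c$, such that the following holds for each $\beta\ge\beta_0$.

(i) Almost surely $\cW$ has pure point spectrum in
\[
\big\{\lambda:\ A\,\re^{-\beta/(2c)}\le|\lambda|\le 1-A/\tau_*\big\}.
\]
Every eigenvector $\varphi$ with eigenvalue in this set satisfies $\sum_{|x|=n}|\varphi(x)|=O(\re^{-cn/(4\beta)})$ as $n\to\infty$.

(ii) There is a non-random set $\cN\subset[\tau_*,\infty)$ with
\be
\int_{\cN\cap[\tau_*,\,\re^L\tau_*]}\frac{\rd\tau}{\tau}\le A\log\big(2+\min(L,\beta)\big)\qquad\mbox{for all }L>0,
\label{exc}
\ee
such that, almost surely on the event that $\bT$ is infinite, the absolutely continuous part of $\mu_o$ has a positive density at almost every $\lambda$ with $\tau(\lambda)\in[\tau_*,\infty)\setminus\cN$.
\end{theorem}

Let $\tau_c$ be the infimum of those $\tau$ for which $\cW$ has a continuous spectral component in $\{1\le\tau(\lambda)\le\tau\}$. For a fixed large $L$, the right side of (\ref{exc}) is less than $L$. Hence, almost surely on the infinite tree,
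\be
\tau_c\asymp\beta\,\re^{\beta/c},
\label{arr}
\ee
with constants depending only on $c$. The infinite tree contains arbitrarily long bare paths with nearly equal weights. Its spectrum is therefore all of $[-1,1]$, and the eigenvalues in (i) are dense. The window around $\lambda=0$ left out in (i) contains only relaxation times of order $1/\beta$ or less.

A heuristic reading of (\ref{arr}) is as follows. Edges with $V<v$ percolate when $v>1/c$, and the dynamics resolves barriers to an accuracy $1/\beta$. Clusters in this critical window have about $\beta^2$ edges. About $\beta$ of these have weight of order one, and the clusters are linked by weights of order $\re^{-\beta/c}$. The ratio of the two weights is $\tau_*$.

The idea that hopping is governed by a percolation threshold is the critical path analysis of Ambegaokar, Halperin and Langer \cite{AHL}. Localization in related master equations has been studied by renormalization, cavity and numerical methods \cite{AOI,MKS,TS}. We know of no earlier proof of a transition for (\ref{model}). For the Anderson model on regular trees, Aizenman and Warzel \cite{AW} proved a delocalization criterion, and Aggarwal and Lopatto \cite{AL} established the mobility edges predicted in \cite{AAT} at large degree. For L\'evy matrices see \cite{ABL}. For unweighted adjacency operators on Galton--Watson trees, absolutely continuous spectrum exists at large Poisson degree \cite{AB}, and is absent for slightly supercritical percolation on regular trees \cite{BO}. Their averaged spectral measure has an absolutely continuous part throughout the supercritical regime \cite{BCS}.

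Our proof of (i) uses an $L^2$ transfer operator in the manner of Kunz and Souillard \cite{KS} (compare also \cite{BO}), and then an argument of Simon--Wolff type \cite{SW}. The proof of (ii) rests on the resonance mechanism of \cite{AW}, of which we prove the version that we need. We verify its hypothesis by following the solutions along the harmonic measure of the walk. The main new ingredients are estimates that stay sharp across the critical window, and a Herglotz function that turns conservation of probability into delocalization.

\medskip
We begin with the cavity equations. A common factor in the weights does not change $\cW$, so we now take $K=\re^{\beta/c-\beta V}$ and put
\[
\delta=c/\beta,\qquad K_+=\re^{1/\delta},\qquad K_-=\re^{(1-c)/\delta},\qquad \varepsilon_*=\delta/K_+=c/\tau_* .
\]
The weights joining a vertex to its children form a Poisson process with intensity $\Lambda(\rd K)=\delta\,\rd K/K$ on $[K_-,K_+]$. Its total mass is $c$, and
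\be
\Lambda(K>k)\le(1-\delta\log k)_+,\qquad \int K\,\rd\Lambda\le\delta^2/\varepsilon_* .
\label{Lam}
\ee
The first relation is an equality for $k\in[K_-,K_+]$. We write $\langle\,\cdot\,\rangle=\int\Lambda(\rd K)\,\E(\,\cdot\,)$. Throughout, $\delta$ is small. Constants in $\lesssim$ depend only on $c$, while those in $\lesssim_\beta$ may also depend on $\beta$ and on the spectral parameter. Since trees are bipartite, it suffices to consider $0<\lambda<1$, and we set $\varepsilon=\lambda^{-2}-1$.

Let $\bT_x$ consist of $x$ and its descendants, and let $K_x$ be the weight between $x$ and its parent. Regard $\bT_x$ as a network in its own right, with total weight $\Gamma_x^+$ and spectral measure $\mu_x^+$ at $x$. Define
\be
m_x(z)=-\Gamma_x^+\Big[\int\frac{\mu_x^+(\rd t)}{1-(1+z)t^2}\Big]^{-1},\qquad z\in{\mathbb C}\setminus[0,\infty),
\label{mdef}
\ee
and $m_x=0$ if $x$ is a leaf, that is, has no children. This is a Herglotz function: it is analytic, and $\IM m_x\ge0$ when $\IM z>0$. The Schur complement formula gives
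\be
m_x=\sum_{y\ {\rm child\ of}\ x}f_{K_y}(m_y),\qquad
f_K(m)=-K+\frac{(1+z)K^2}{K-m}=zK+(1+z)\rho\, m,\qquad \rho=\frac K{K-m}.
\label{cav}
\ee
This is the recursion of \cite{Ku}, whose inverse variances are $\omega=-\ri\lambda m$.

Statements about boundary values at $\varepsilon>0$ are always meant for almost every $\varepsilon$. For such $\varepsilon$, almost surely all the non-tangential limits $m_x=m_x(\varepsilon+\ri0)$ exist and are finite, and $m_x\ne K_x$ by independence. Put $({\cal L}u)(x)=\lambda\Gamma_xu(x)-\sum_{y\sim x}K_{xy}u(y)$. Taking the product along the path from $o$ to $x$, we have
\be
u(x)=\prod_{o<y\le x}\frac{K_y}{\lambda(K_y-m_y)},\qquad {\cal L}u=-\lambda m_o\one_o .
\label{udef}
\ee

For real $z=\varepsilon$, a \emph{real solution} is a real random variable $m$ with the same law as $\sum_if_{K_i}(m_i)$. Here the $K_i$ are Poisson with intensity $\Lambda$, and the $m_i$ are independent copies of $m$.

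\begin{lemma}\label{apriori}
We have $\E|m|^{1/2}\lesssim_\beta1$, both for real solutions and for $m=m_o(z)$, uniformly for bounded $z$. If $\varepsilon>0$, a real solution has an atom of mass $\re^{-c}$ at zero, and the rest of its law has a density $p\in L^r(\R)$ for every $1\le r<2$.
\end{lemma}
\begin{proof}
The integral $\int|f_K(b)|^{1/2}\rd\Lambda$ is bounded uniformly in $b\in{\mathbb C}$, which gives the first claim. For real $b$ and $\varepsilon>0$, the map $K\mapsto f_K(b)$ is at most two-to-one. Its derivative is $(\varepsilon-2\varepsilon y-y^2)/(1-y)^2$ with $y=b/K$. This function has two simple non-zero roots and is bounded away from zero outside their neighbourhoods. Thus $\int|\partial_Kf_K(b)|^{1-r}\rd\Lambda$ is bounded uniformly in $b$, and so is the $L^r$ norm of the density of $f_K(b)$. Mixing and convolution preserve this bound.
\end{proof}

Boundary values always produce a real solution, by the familiar Cauchy substitution \cite{MD}. To a point $b$ of the closed upper half-plane associate the Cauchy law with centre $\RE b$ and width $\IM b$. Independent sums and real M\"obius maps of positive determinant preserve this family, and act in the same way on the parameters. So the Cauchy law with parameter $m_o$, averaged over the tree, is the law $P$ of a real solution. If $m_o$ is real, $P$ is simply its law.

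Let $\nu$ be the image of $\Lambda(\rd K)P(\rd S)$ under $(K,S)\mapsto S+f_K(\cdot)\in{\rm PSL}_2(\R)$. It has mass $c$. When the $m_x$ are real, let $g_x$ be the map $m_x\mapsto m_o$ obtained by freezing everything outside $\bT_x$. Then $|u(x)|=|g_x'(m_x)|^{1/2}$, and the Mecke formula for Poisson processes gives
\be
\E\sum_{|x|=n}\Phi(g_x,\bT_x)=\int\nu^{*n}(\rd g)\,\E\,\Phi(g,\bT),\qquad\Phi\ge0 .
\label{many}
\ee
In all cases we define an operator on $L^2(\R)$ and a sequence of numbers by
\[
(Th)(m)=\int\nu(\rd g)\,|g'(m)|^{1/2}h(gm),\qquad a_n=\int\nu^{*n}(\rd g)\,\|g\|^{-1}.
\]
Let $\hat m$ be a unit vector along $(m,1)$. The derivative of $g$ on the projective circle $\R\cup\{\infty\}$ is
\be
J(g,m)=\|g\hat m\|^{-2}=|g'(m)|\,\frac{|m+\ri|^2}{|gm+\ri|^2}\ \ge\ \|g\|^{-2}.
\label{Jdef}
\ee
For $h_0(m)=|m+\ri|^{-1}$ this gives $T^nh_0\ge a_nh_0$, and hence
\be
a_n\le\|T^n\| .
\label{anT}
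\ee

\medskip
To bound $T$ on the scale $\varepsilon_*$ we need two estimates for real solutions that are uniform in $\delta$. In them $A_1$ is an absolute constant, fixed in Lemma~\ref{norm}. Put
\[
\varepsilon'=|\varepsilon|/\varepsilon_*,\qquad w(t)=\big[\delta^{-1}\log(1+\delta\varepsilon't)\big]^{1/2},\qquad q(t)=\log(1+\sqrt t)+w(t).
\]
Note that $q(st)\le\sqrt s\,q(t)$ for $s\ge1$. For real $m\ne0$ write $y=t|m|$ and $k=K/|m|$. Then $|\rho|\le k/|k-1|$ and $|\rho-1|\le1/|k-1|$, and $K>1/t$ means $k>1/y$. Integration against $\delta\,\rd k/k$ gives
\be
\int_{K\le1/t}\min(1,y|\rho|)\,\rd\Lambda\lesssim\delta\min(1,y^{3/4}),\qquad
\int_{K>1/t}\min(1,y|\rho-1|)\,\rd\Lambda\lesssim\delta\min(y^{3/4},1+\log^+y).
\label{elem}
\ee

\begin{lemma}\label{tail}
If $|\varepsilon|\le A_1/K_+$, every real solution satisfies $\E\min\big(1,(t|m|)^{3/4}\big)\lesssim\delta q(t)$ for all $t>0$.
\end{lemma}
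\begin{proof}
Let $\ell(t)=\E(1-\re^{-t|m|})$ and $M=\sup_t\ell(t)/(\delta q(t))$. Lemma~\ref{apriori} shows that $M<\infty$. For $y\le1$ we have $\bP(t|m|>y)\le2\ell(t/y)\le2M\delta q(t)y^{-1/2}$. The expectation in the statement is therefore $\lesssim M\delta q(t)$, and it remains to show that $M\lesssim1$.

We use $|f_K(m)|\le|\varepsilon|K+(1+|\varepsilon|)|\rho m|$ and the subadditivity of $1-\re^{-a}$. The first term contributes $\int(1-\re^{-t|\varepsilon|K})\rd\Lambda\le2\delta^2w^2$. For the second, (\ref{elem}) and the inequality $\re^{-y}-\re^{-y|\rho|}\le\re^{-y}\min(1,y|\rho-1|)$ give
\[
\int(1-\re^{-y|\rho|})\,\rd\Lambda\le\Lambda(K>1/t)(1-\re^{-y})+O\big(\delta\min(1,y^{3/4})\big).
\]
The factor $1+|\varepsilon|$ is absorbed in the error, as $|\varepsilon|\le\delta$. By the Poisson formula for Laplace transforms, there is $A_2\lesssim1$ such that
\be
\ell+\tfrac12\ell^2\le-\log(1-\ell)\le\big\langle1-\re^{-t|f_K(m)|}\big\rangle\le(1+\delta\log t)_+\,\ell+A_2M\delta^2q+2\delta^2w^2 .
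\label{boot}
\ee
If $t\le\re^{-2A_2}$, this implies $\frac12\ell^2+2A_2\delta\ell\le A_2M\delta^2q+2\delta^2q^2$, so that $\ell\le\max(2,M/2)\,\delta q$. For larger $t$ we have $q\gtrsim1+\log^+t$, and (\ref{boot}) gives $\ell^2\lesssim(M+1)\delta^2q^2$. Thus $M\le\max(2,M/2,O(\sqrt{M+1}))$, which implies $M\lesssim1$.
\end{proof}

The characteristic function of a real solution is $\E\,\re^{\ri tm}=\re^{-\psi(t)}$, where $\psi(t)=\langle1-\re^{\ri tf_K(m)}\rangle$. The next lemma shows that the side branches of a path randomize the recursion once $\varepsilon\gg\varepsilon_*$.

\begin{lemma}\label{fourier}
For every $R\ge1$ there are $M_0,\delta_0>0$, depending on $R$ and $c$, with the following property. If $\delta\le\delta_0$ and $M_0\varepsilon_*\le\varepsilon\le A_1/K_+$, then every real solution satisfies
\[
\RE\psi(t)\ge R\,\delta\min\big(1+\log^+|t|,\ \log(1/\delta)\big)\qquad\mbox{for }|t|\ge1/R .
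\]
\end{lemma}
\begin{proof}
We may take $t>0$ and $M_0\ge1$. Put
\[
s(t)=\int(1-\re^{\ri t\varepsilon K})\,\rd\Lambda=\delta\int_{t\varepsilon K_-}^{\delta\varepsilon't}(1-\re^{\ri v})\frac{\rd v}v .
\]
The atom at $m=0$ gives $\RE\psi\ge\re^{-c}\RE s$. Let $R'=\re^cR+2$. For $t\ge\delta^{-R'}$ we have $\RE s\ge\delta[(R'-1)\log(1/\delta)-O(1)]$, which proves the claim in that range.

Now let $1/R\le t\le\delta^{-R'}$. We write $o(\cdot)$ for estimates that are uniform as $M_0\to\infty$ and $\delta\to0$. Since $w\gtrsim\min(\sqrt{\varepsilon't},\delta^{-1/2})$ and $\delta\varepsilon'\le A_1$, we have
\[
1+|\log t|=o(w),\qquad\delta w=o(1),\qquad |s|\asymp\delta^2w^2,\qquad\int|1-\re^{\ri t\varepsilon K}|\,\rd\Lambda\lesssim\delta^2w^2 .
\]
Moreover $|\psi|\lesssim\delta w$ by (\ref{boot}). From (\ref{cav}),
\[
\psi=s+\big\langle\re^{\ri t\varepsilon K}\big(1-\re^{\ri t(1+\varepsilon)\rho m}\big)\big\rangle .
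\]
Replace the last factor by $(1-\re^{\ri tm})\one(K>1/t)$. At fixed $m$, the error integrated over $K$ is $\lesssim\delta\min(y^{3/4},1+\log^+y)+\min(1,\varepsilon y)$, by (\ref{elem}). The second term is dominated by the first, because $\varepsilon\le A_1\re^{-1/\delta}$. By Lemma~\ref{tail}, the expected error is
\[
\lesssim\delta^2\Big(q(t)+\int_0^tq(t')\frac{\rd t'}{t'}\Big)\lesssim\delta^2w\,(1+\log^+t)=o(\delta^2w^2).
\]
Using (\ref{Lam}) we obtain
\[
\psi=s+(1-\re^{-\psi})\big(1+\delta\log t+O(\delta^2w^2)\big)+o(\delta^2w^2).
\]
On expanding the exponential, the leading terms cancel and we are left with $\psi^2=2s\,(1+o(1))$. Both $s$ and $\psi$ have non-negative real part, so $|\arg\psi|\le\pi/4+o(1)$. Hence $\RE\psi\gtrsim\delta w$, which is eventually larger than $R\delta(1+\log^+t)$.
\end{proof}

\begin{lemma}\label{norm}
There are an absolute constant $A_1$ and $M_0=M_0(c)\ge3$ such that $\|T^n\|\le2(1-\delta)^n$ for all $n$, whenever $M_0\varepsilon_*\le\varepsilon\le K_+/A_1$.
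\end{lemma}
\begin{proof}
We have $T=B\,\re^{-\psi(D)}$, where $D=-\ri\,\rd/\rd m$ and $Bh=\int|f_K'|^{1/2}\,h\circ f_K\,\rd\Lambda$. Put
\[
\alpha(K,m)=\Big|\frac{mf_K'(m)}{f_K(m)}\Big|^{1/2}=\Big[\frac{(1+\varepsilon)k}{|k\mp1|\,|1\pm\varepsilon k|}\Big]^{1/2},\qquad v(m)=\int\alpha(K,m)\,\rd\Lambda,
\]
where $k=K/|m|$ and the upper signs apply for $m>0$. Since $f_K^{-1}(y)=-f_K(-y)$, we have $\alpha(K,m)^{-1}=\alpha(K,-f_K(m))$. The Cauchy--Schwarz inequality with weight $\alpha$ gives
\be
|(h_1,Bh_2)|^2\le\int v(m)|h_1(m)|^2\rd m\ \int v(-y)|h_2(y)|^2\rd y .
\label{schur}
\ee
Let $\varepsilon\le1$. Away from its integrable singularities at $k=1$ and $k=1/\varepsilon$, the function $\alpha$ is $O(\sqrt k)$ for $k<1$, is $1+O(1/k+\varepsilon k)$ for $1<k<1/\varepsilon$, and is $O((\varepsilon k)^{-1/2})$ beyond. So for an absolute constant $A_0$,
\be
v(m)\le\Lambda\big(|m|<K<|m|/\varepsilon\big)+A_0\delta,\qquad \int_0^\infty\alpha\,\frac{\rd k}k\le|\log\varepsilon|+A_0 .
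\label{window}
\ee
The second bound also holds for $\varepsilon>1$, as $\alpha$ is invariant under $(k,\varepsilon)\mapsto(1/k,1/\varepsilon)$. Set $A_1=\re^{A_0+1}$. For $A_1/K_+\le\varepsilon\le K_+/A_1$ we get $\|T\|\le\|B\|\le\delta(|\log\varepsilon|+A_0)\le1-\delta$.

It remains to treat $M_0\varepsilon_*\le\varepsilon\le A_1/K_+$. Here $\delta\log(1/\varepsilon)\le1+\delta\log(1/\delta)$, so (\ref{Lam}) and (\ref{window}) give
\[
v(m)\le\bar v(m):=1-2\delta+\delta\sum_{j=0}^{j_*}\one(|m|\le x_j),\qquad x_j=\re^{A_0+2-j},\qquad j_*=\lceil A_0+2+\log(1/\delta)\rceil .
\]
Put $t_j=2^{-j-2}/x_j$. The squared Hilbert--Schmidt norm of $\one(|m|\le x_j)\one(|D|\le t_j)$ is $2x_jt_j/\pi$. Splitting a function into frequencies below and above $t_j$, we obtain the form inequality
\[
\sum_{j=0}^{j_*}\one(|m|\le x_j)\le1+2\sum_{j=0}^{j_*}\one(|D|>t_j).
\]
The $t_j$ grow geometrically. Lemma~\ref{fourier}, with a large absolute constant $R$, therefore gives $4\delta\sum_{j\le j_*}\one(|t|>t_j)\le\RE\psi(t)$. Consequently
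\[
\bar v\le1-\delta+\tfrac12\RE\psi(D)\le(1-\delta)\,\re^{\RE\psi(D)},
\]
and so $\|\bar v^{1/2}\re^{-\psi(D)}\bar v^{1/2}\|\le1-\delta$. By (\ref{schur}), $\|\bar v^{-1/2}B\bar v^{-1/2}\|\le1$. Since $\frac12\le\bar v\le2$, the lemma follows.
\end{proof}

We now pass from this bound to the spectrum. Changing one barrier is an indefinite perturbation of rank two, so the usual spectral averaging does not apply. We replace it by a maximum principle.

\medskip
\begin{proof}[Proof of Theorem 1(i)]
Let $I\subset(0,1)$ be the interval of $\lambda$ covered by Lemma~\ref{norm}. For large $A$ it contains the positive half of the set in (i).

\emph{Decay at fixed $\lambda\in I$.} Fix $n$. Replace the $m_x$ with $|x|=n$ by conditionally independent Cauchy variables $\tilde m_x$, and propagate them to the root by (\ref{cav}). Given the tree, each $\tilde m_y$ is Cauchy with parameter $m_y$. Thus $\log|K_y-m_y|$ and $\log|m_o+\ri|$ are the conditional means of the same expressions in $\tilde m$. For $0<s<1$, Jensen's inequality, (\ref{many}) for the variables $\tilde m$, and H\"older's inequality give
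\[
\E\sum_{|x|=n,\ x\ {\rm not\ a\ leaf}}\big(|u(x)|h_0(m_o)\big)^s\le c^{n(1-s)}\int p\,(T^nh_0)^s\,\rd m\le c^{n(1-s)}\|p\|_{2/(2-s)}\|T^nh_0\|_2^s .
\]
For $s$ close to one, this is $\lesssim_\beta\re^{-\delta n/2}$ by Lemmas~\ref{apriori} and~\ref{norm}. At a leaf, $u$ is $1/\lambda$ times its value at the parent. The largest degree in generation $n$ is almost surely $O(n)$. By Borel--Cantelli, almost surely
\be
\sum_{|x|=n}\deg(x)\,|u(x)|=O(\re^{-\delta n/4}).
\label{decay}
\ee
In particular $u\in\ell^2(\Gamma)$. Pairing (\ref{udef}) with $\bar u$ then shows that $m_o$ is real.

Call $x$ \emph{regular} at $\lambda$ if all boundary values in $\bT_x$ exist and are finite, and the analogue $u^x$ of $u$ on $\bT_x$ is well defined and obeys (\ref{decay}). Children of regular vertices are regular. Let $\cI$ be the set of $\lambda\in I$ for which every generation contains a vertex that is not regular. By Fubini's theorem, $\cI$ is almost surely a Lebesgue null set. It does not change when a single weight is changed.

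\emph{Spectrum outside $\cI$.} Let $\lambda\in I\setminus\cI$, and let all of generation $n$ be regular. Consider the functions that are arbitrary on $\{|x|\le n\}$ and proportional to $u^x$ on $\bT_x$ for each $|x|=n$. The operator ${\cal L}$ maps this subspace of $\ell^2(\Gamma)$ into the functions supported on $\{|x|\le n\}$, a space of the same finite dimension. Hence either $\lambda$ is an eigenvalue, or $\one_x$ is in the range of $\lambda-\cW$ for all $|x|\le n$. As $n$ can be taken arbitrarily large, if $\lambda$ is not an eigenvalue then $\int(t-\lambda)^{-2}\mu_x(\rd t)<\infty$ for every $x$. But this integral is infinite for $\mu_x$-almost every $\lambda$. So the spectrum in $I\setminus\cI$ is pure point.

If ${\cal L}\phi=0$ with $\phi\in\ell^2(\Gamma)$, pairing with $u^y$ gives $\lambda(K_y-m_y)\phi(y)=K_y\phi({\rm parent\ of\ }y)$ for $|y|>n$. Thus $\phi$ is proportional to $u^x$ on $\bT_x$ for each $|x|=n$, and $\varphi=\Gamma^{1/2}\phi$ has the stated decay.

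\emph{The set $\cI$ carries no spectrum.} Let $M_{xy}$ be the spectral measure of $\cW$ between $\one_x$ and $\one_y$, divided by $\sqrt{\Gamma_x\Gamma_y}$. For an edge $e=\{x,y\}$ define the signed measure
\[
\Xi_e=2M_{xy}-\lambda\,(M_{xx}+M_{yy}).
\]
On a finite network the eigenvalues $\lambda_j$ can be chosen analytic in $K_e$, and first-order perturbation theory shows that $\Xi_e$ puts mass $\rd\lambda_j/\rd K_e$ at $\lambda_j$. For all but finitely many $\lambda$, $\det{\cal L}$ is a non-zero polynomial of degree at most two in $K_e$. So the branches $\lambda_j$ together take such a value at most twice. By the area formula,
\[
\int|\Xi_e|(U)\,\rd K_e\le2|U|\qquad\mbox{for every open }U\subset\R .
\]
The measures $\Xi_e$ of the truncated trees converge weakly, so the bound passes to $\bT$ by lower semicontinuity and Fatou's lemma. Since $\cI$ is null and does not depend on $K_e$, almost surely $|\Xi_e|(\cI)=0$ for every $e$.

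The eigenvalue equation gives $\sum_yK_{xy}M_{xy}=\lambda\Gamma_xM_{xx}$. It follows that $\sum_yK_{xy}(M_{yy}-M_{xx})=0$ on $\cI$. Thus $x\mapsto M_{xx}(\cI)$ is a non-negative harmonic function. Unless $o$ is isolated, there is almost surely a leaf $x$ with a parent $y$, and there $M_{yy}=\lambda^2M_{xx}$. Harmonicity at $x$ forces $M_{xx}(\cI)=0$. By the maximum principle the function vanishes everywhere.
\end{proof}

We turn to extended modes. The next lemma is a form of the Aizenman--Warzel criterion.

\begin{lemma}\label{crit}
Let $0<\varepsilon<1/2$. If $a_n/n\to\infty$, then $\IM m_o(\varepsilon+\ri0)>0$ almost surely on the event that $\bT$ is infinite.
\end{lemma}
\begin{proof}
By (\ref{cav}), $m_o$ is real exactly when the values at all its children are real. So $\pi_0=\bP(\IM m_o=0)$ solves $\pi_0=\re^{-c(1-\pi_0)}$, and is either one or the extinction probability. On finite trees $m_o$ is real. It therefore suffices to derive a contradiction from $\pi_0=1$.

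\emph{Spreading.} The law $P$ dominates a positive multiple of Lebesgue measure on each bounded interval. Indeed, a star with $j\ge2$ leaves has $m=\varepsilon(K_1+\dots+K_j)$. These variables have continuous densities, whose positivity sets cover $(2\varepsilon K_-,\infty)$ and hence $[K_-,K_+]$. A child that is the centre of a star can thus make an arbitrarily negative contribution $f_K(m)$. Adding leaves at the root proves the claim.

It follows that there are $R,\kappa>0$ such that, for every point $\xi$ of the projective circle,
\be
\nu^{*2}\big(\|g\|\le R,\ g\xi\in\cdot\,\big)\ge\kappa\times\mbox{arc length}.
\label{doeb}
\ee
To see this, note that $f_K(\xi)$ is bounded for a set of $K$ of $\Lambda$-measure bounded below. Adding $S$ then gives a density bounded below on any prescribed interval. If this interval is long, the next map $f_K$ sends its complement into $[-K-\frac12,-K+\frac12]$. Averaging over the next $S\in[-2,2]$ covers this gap.

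\emph{Amplifying paths.} Matrices with $\|g\|>c^n$ contribute at most one to $a_n$. For large $n$ there is therefore an $r$ such that the class $G_r=\{\re^r\le\|g\|<\re^{r+1}\}$ has $\nu^{*n}(G_r)\gtrsim\re^ra_n/n$. Every $g$ has an arc of length at least $\|g\|^{-2}$ on which $J(g,\cdot)\ge\|g\|^2/2$; call it the expanding arc.

Starting from any $\xi$, apply five blocks in order:
$n$ steps with product $g_1\in G_r$;
two steps as in (\ref{doeb}), ending in the expanding arc of $g_2$;
$n$ steps with product $g_2\in G_r$;
two steps as in (\ref{doeb}), ending in the expanding arc of $g_3$;
and one step $g_3$.
Here $g_3$ ranges over a fixed bounded set of matrices of large norm and positive $\nu$-measure. Such a set exists because $P$ has unbounded support. By the chain rule, the product has $J\ge\|g_3\|^2/(4\re^2R^4)>2$. The total mass of these choices is $\gtrsim_\beta\nu^{*n}(G_r)^2\re^{-2r}\gtrsim(a_n/n)^2$. We can thus fix $n'=2n+5$ such that
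\be
\nu^{*n'}\{g:\ J(g,\xi)>2\}\ge2\qquad\mbox{for every }\xi .
\label{amp}
\ee

\emph{Contradiction.} For $\eta>0$ let $\lambda_\eta=\lambda-\ri\eta$ and $v_x=\lambda_\eta m_x(\lambda_\eta^{-2}-1)$. Then
\[
v_x=\sum_{y\ {\rm child\ of}\ x}\Big(\frac{K_y^2}{\lambda_\eta K_y-v_y}-\lambda_\eta K_y\Big),
\]
and $\IM v_x>0$ unless $x$ is a leaf. Put $Y_x=\IM v_x/|m_x+\ri|^2$, where $m_x$ is the real boundary value. Taking imaginary parts along the path to $x$ gives $Y_o\ge J_x^\eta Y_x$, where $J_x^\eta\to J(g_x,m_x)$ almost surely as $\eta\to0$.

Fix a small $\theta>0$. Choose $t=t(\eta)>0$ and events $E_x$ with $\{Y_x>t\}\subset E_x\subset\{Y_x\ge t\}$ and $\bP(E_x)=\theta$. Each $E_x$ depends only on $\bT_x$ and on an independent variable that breaks ties. Let $X$ count the vertices of generation $n'$ for which $E_x$ holds and $J(g_x,m_x)>2$. By (\ref{many}) and (\ref{amp}), $\E X\ge2\theta$. Subtrees in one generation are independent, so $\E X(X-1)\le\theta^2\,\E(\#\{|x|=n'\})^2$. Hence $\bP(X\ge1)\ge3\theta/2$ if $\theta$ is small, uniformly in $\eta$. On this event $Y_o>t$, except with a probability that vanishes as $\eta\to0$. This contradicts $\bP(Y_o>t)\le\theta$.
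\end{proof}

To bound $a_n$ from below, we compare with $\varepsilon=0$, where probability is conserved. For $\eta>0$ put $C_x(\eta)=-m_x(-\eta)$. This is a Herglotz function of $\eta$ that is non-negative on $(0,\infty)$, so it is increasing and concave there \cite{SSV}. By (\ref{mdef}), its limit $C_x$ as $\eta\to0$ is the effective conductance from $x$ to infinity in $\bT_x$. We abbreviate $C=C_o$ and $C_\eta=C_o(\eta)$. With $[a,b]=ab/(a+b)$, we have $C_x=\sum_y[K_y,C_y]$, the sum being over children. For $y>0$ define
\[
H(y)=\E\frac C{y+C},\qquad h(y)=\Big\langle\frac{[K,C]}{y+[K,C]}\Big\rangle,\qquad\sigma(K,y)=[K,y]\,H([K,y]),
\]
and extend these functions to $y=0$ by continuity. The functions $H\le1$ and $h\le c$ decrease, while $yH(y)$ and $yh(y)$ increase. The Mecke formula and direct substitution give, respectively,
\be
\E\,h(y+C)=H(y),\qquad\int\frac K{K+y}\,H([K,y])\,\rd\Lambda=h(y).
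\label{hH}
\ee

Let $Z=\E[Ch(C)]=\langle\sigma(K,C)\rangle$ and $u_0(x)=\prod_{o<y\le x}K_y/(K_y+C_y)$. Conservation of current reads $\sum_{|x|=n}u_0(x)C_x=C$. Hence
\[
\E_{Q_n}(\,\cdot\,)=Z^{-1}\,\E\sum_{|x|=n}h(C)\,u_0(x)\,C_x\,(\,\cdot\,)
\]
defines a probability law on trees with a marked vertex $x$ in generation $n$. Let $y$ be a vertex of the marked path in a given generation between $1$ and $n$. Sum over the part of the path below $y$ by current conservation, and integrate out the part above it by (\ref{hH}). This shows that $(K_y,\bT_y)$ has density $\sigma(K,C)/Z$ with respect to $\Lambda\otimes\bP$, whatever the generation. This is the stationary harmonic ray of Lyons, Pemantle and Peres \cite{LPP}; explicit densities of this kind appear in \cite{Lin}. Define
\be
F(z)=\Big\langle\sigma(K,C)\,\log\frac{K+C}{K-m_o(z)}\Big\rangle .
\label{Fdef}
\ee
The weight $\sigma$ is bounded and does not depend on $z$, so $F$ is a Herglotz function. After integration over $K$, the integrand is continuous in $m_o$ on the closed upper half-plane and grows logarithmically. By Lemma~\ref{apriori}, boundary values may therefore be taken inside (\ref{Fdef}).

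\begin{lemma}\label{jensen}
If $m_o(\varepsilon+\ri0)$ is almost surely real, then $a_n\gtrsim_\beta\exp\big(n\RE F(\varepsilon+\ri0)/Z\big)$.
\end{lemma}
\begin{proof}
By stationarity and $\lambda<1$, we have $\E_{Q_n}\log|u(x)/u_0(x)|\ge n\RE F(\varepsilon+\ri0)/Z$. Let $\gamma$ be the angle between $\hat m_x$ and the direction $\xi$ most contracted by $g_x$. Then $\|g_x\hat m_x\|\ge\|g_x\||\sin\gamma|$, and (\ref{Jdef}) gives $\|g_x\|^{-1}\ge|u(x)||\sin\gamma|/|m_o+\ri|$. By (\ref{many}) and Jensen's inequality,
\[
\log\frac{a_n}Z\ge\E_{Q_n}\log\Big|\frac{u(x)}{u_0(x)}\Big|-\E_{Q_n}\log\frac{h(C)\,C_x\,|m_o+\ri|}{|\sin\gamma|}.
\]
We must bound the last expectation from above, uniformly in $n$. Under $Q_n$ the tree has the bounded density $Ch(C)/Z$, so Lemma~\ref{apriori} controls $\log|m_o+\ri|$.

Now freeze everything outside $\bT_x$; this fixes $\xi$. Both $Ch(C)$ and the current fraction $u_0(x)C_x/C$ increase with $C_x$, while $h(C)u_0(x)$ decreases. So the weight of $Q_n$ increases with $C_x$, and its ratio to $C_x$ decreases. Comparing with the value at $C_x=1$, we see that the conditional density of $\bT_x$ is at most $(1+C_x)\one(C_x>0)/\E\min(1,C)$. Finally,
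\[
|\sin\gamma|\ge\frac{\min(1,|m_x-\xi|)}{2|m_x+\ri|^2}.
\]
The required bound follows from the Cauchy--Schwarz inequality, $\E C^2<\infty$ and Lemma~\ref{apriori}.
\end{proof}

Lemmas~\ref{crit} and~\ref{jensen} give extended modes wherever $\varepsilon<1/2$ and $\RE F(\varepsilon+\ri0)>0$. We shall control this sign through the values of $G(z)=F(z)/z$ on the negative axis.

\begin{lemma}\label{neg}
We have $Z\gtrsim\delta^2$. For $L\ge0$ and $\eta=\re^{-L}\varepsilon_*$,
\[
G(-\eta)\lesssim\frac{\delta^3}{\varepsilon_*}\min\big((1+L)^2,\,1/\delta\big).
\]
\end{lemma}
\begin{proof}
Restricting to $K\ge1$, a set of $\Lambda$-measure one, gives $Z\ge(\E[C/(1+C)])^2$. We bound the right side by the standard flow argument \cite{LP}. The edges with $K\ge1/\re$ form a Poisson$(1+\delta)$ branching process. Its martingale limits $U_x$ have mean $1$ and second moment $1+1/\delta$. Sending the current $(1+\delta)^{-|x|}U_x$ into each of its vertices $x$ defines a flow of strength $U_o$. The energy ${\cal E}$ of this flow satisfies
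\[
\E\,{\cal E}=(1+1/\delta)\sum_{n\ge1}(1+\delta)^{-n-1}\int_{K\ge1/\re}\frac{\rd\Lambda}K\lesssim1/\delta .
\]
Thomson's principle gives $C\ge U_o^2/{\cal E}$. By Cauchy--Schwarz, $\E[C/(1+C)]\ge1/\E(U_o^2+{\cal E})\gtrsim\delta$. This proves the first claim.

Write $\dot C=\rd C_\eta/\rd\eta$, so that $0\le\eta\dot C\le C_\eta$ by concavity. Since $\sigma(K,C)\le\sigma(K,C_\eta)$,
\be
\frac{\rd}{\rd\eta}\big[-F(-\eta)\big]\le\E\big[\dot C\,\Theta(C_\eta)\big],\qquad
\Theta(y)=\int\frac{\sigma(K,y)}{K+y}\rd\Lambda=h(y)-\int\Big(\frac K{K+y}\Big)^2H([K,y])\,\rd\Lambda .
\label{der}
\ee
By (\ref{cav}), a child contributes $\eta K+(1-\eta)[K,C_\eta]$ to the value at its parent. This contribution is at least $[K,C_\eta]$, and its derivative is at most $K+K^2\dot C/(K+C_\eta)^2$. For $b\ge0$, the Mecke formula, $C_\eta\ge C$ and (\ref{hH}) therefore yield
\be
\E\big[\dot C\,h(C_\eta+b)\big]\le\Big\langle\Big(K+\frac{K^2\dot C}{(K+C_\eta)^2}\Big)H\big(b+[K,C_\eta]\big)\Big\rangle .
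\label{ward}
\ee
With $b=0$ we get $\E[\dot C\,\Theta(C_\eta)]\le\delta^2/\varepsilon_*$. Since $F(-\eta)\to0$ as $\eta\to0$, this gives $G(-\eta)\le\delta^2/\varepsilon_*$.

For the other bound take $b=\re^{-L}=\eta/\varepsilon_*$. We have $[K,y+b]\le b+[K,y]$ and
\[
\int\Big[\Big(\frac K{K+y}\Big)^2-\Big(\frac K{K+y+b}\Big)^2\Big]\rd\Lambda\le2\delta\log(1+b/y).
\]
Inserting these in (\ref{ward}) and multiplying by $\eta$ gives
\be
\eta\,\E\big[\dot C\,\Theta(C_\eta+b)\big]\le H(b)\Big(\delta^2b+2\delta\,\E\big[C_\eta\log(1+b/C_\eta)\big]\Big).
\label{ward2}
\ee
Both $-C$ and $-C_\eta$ are real solutions, so Lemma~\ref{tail} gives
\be
H(y)\lesssim\delta\big(1+\log^+(1/y)\big),\qquad\E\min\big(1,(C_\eta/b)^{3/4}\big)\lesssim\delta(1+L).
\label{Hb}
\ee
Hence the right side of (\ref{ward2}) is $\lesssim\delta^3b(1+L)^2$.

It remains to remove the shift. The function $y\Theta(y)$ increases, so $\Theta(y)\le2\Theta(y+b)$ for $y\ge b$. For $y<b$, the bound on $H$ and $[K,y]\ge\min(K,y)/2$ give
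\[
y\Theta(y)\lesssim\delta^2y\big(1+\log(1/y)\big)\lesssim\delta^2b\,(1+L)(y/b)^{3/4}.
\]
Using $\eta\dot C\le C_\eta$ and (\ref{Hb}), we see that the event $C_\eta<b$ also contributes $\lesssim\delta^3b(1+L)^2$ to $\eta\,\E[\dot C\,\Theta(C_\eta)]$. So the derivative in (\ref{der}) is $\lesssim\delta^3(1+\log(\varepsilon_*/\eta))^2/\varepsilon_*$. Integration from $0$ to $\eta$ completes the proof.
\end{proof}

Thus $F$ is nearly linear on the negative axis. This forces the argument of $G$ to be small on most of the positive axis.

\medskip
\begin{proof}[Proof of Theorem 1(ii)]
The function $\eta\mapsto-F(-\eta)$ is Herglotz, and positive on $(0,\infty)$. By the standard theory of such functions \cite[Chs.~6 and 7]{SSV}, $G$ is then Herglotz and positive on the negative axis. Its exponential representation reads
\be
\log\frac{G(-\eta_1)}{G(-\eta_2)}=\int_0^\infty\zeta(\varepsilon)\Big(\frac1{\varepsilon+\eta_1}-\frac1{\varepsilon+\eta_2}\Big)\rd\varepsilon,\qquad\zeta(\varepsilon)=\frac1\pi\arg G(\varepsilon+\ri0)\in[0,1].
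\label{krein}
\ee
We take $\eta_1=\re^{-L}\varepsilon_*/c$ and $\eta_2=M_0\varepsilon_*$.

The localized phase supplies a lower bound on $G(-\eta_2)$. For $\varepsilon\in[\eta_2,2\eta_2]$ we have shown that $m_o$ is real. Lemmas~\ref{norm} and~\ref{jensen}, together with (\ref{anT}), give $\RE F(\varepsilon+\ri0)\le-\delta Z$. Hence $|G(\varepsilon+\ri0)|\gtrsim\delta^3/\varepsilon_*$ on this interval. The function $\RE G^{1/4}\ge|G|^{1/4}/\sqrt2$ is positive and harmonic on ${\mathbb C}\setminus[0,\infty)$, so it dominates the Poisson integral of its boundary values. The harmonic measure of $[\eta_2,2\eta_2]$ seen from $-\eta_2$ is an absolute constant. Therefore $G(-\eta_2)\gtrsim\delta^3/\varepsilon_*$.

By Lemma~\ref{neg}, the left side of (\ref{krein}) is now $\lesssim\log(2+\min(L,\beta))$. The kernel on the right is positive, and is at least $1/(8\varepsilon)$ on $[\eta_1,\eta_2]$. Almost everywhere on $\{\RE F\le0\}$ we have $\zeta\ge1/2$. Thus
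\[
\int_{\eta_1}^{\eta_2}\one\big(\RE F(\varepsilon+\ri0)\le0\big)\frac{\rd\varepsilon}\varepsilon\lesssim\log\big(2+\min(L,\beta)\big).
\]
Let $\cN$ be the set of $\tau\ge\tau_*$ for which $\RE F(\varepsilon+\ri0)\le0$ at $\varepsilon=\re^{2/\tau}-1$. This change of variables maps $[\tau_*,\re^L\tau_*]$ into $[\eta_1,\eta_2]$, with $|\rd\tau/\tau|\le|\rd\varepsilon/\varepsilon|$. This proves (\ref{exc}).

For almost every other $\tau\ge\tau_*$, Lemmas~\ref{crit} and~\ref{jensen} show that $m_o$ cannot be almost surely real. By the dichotomy at the start of the proof of Lemma~\ref{crit}, $\IM m_o>0$ almost surely on the infinite tree. By (\ref{mdef}), the absolutely continuous density of $\mu_o$ at $\pm\lambda$ is $\Gamma_o\IM m_o/(\pi\lambda|m_o|^2)$. Fubini's theorem finishes the proof.
\end{proof}

To summarize, the relaxation spectrum of the Kramers model on the limiting tree splits at low temperature into localized fast modes and extended slow modes. In terms of the activation energy $\beta^{-1}\log\tau$, the spectrum is pure point from $0$ up to $1/c+\beta^{-1}(\log\beta-O(1))$. Above that value it has an absolutely continuous component outside a set of energies of total length $O(\beta^{-1}\log\beta)$. We have not proved that the exceptional set is empty, that the spectrum above the transition is purely absolutely continuous, or that $\tau_c/\tau_*$ converges. Nor do we treat the window of width $\re^{-\beta/(2c)}$ around $\lambda=0$, or individual eigenvectors at finite $N$.

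\end{document}
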